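\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\title{\LARGE {\bf
Linear quadratic regulation of polytopic time-inhomogeneous\\
Markov jump linear systems: counterexamples and a correction
}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The transition probabilities of a Markov jump linear system are often known only to lie in a polytope, within which they may change at every step. For this model, Zacchia Lun, Abate and D'Innocenzo stated that the infinite-horizon min-max linear quadratic problem is solved by the coupled algebraic Riccati equations of the vertices. We show that their theorem is false as stated. In an example that meets all its hypotheses, the stated optimal cost is $8$, the true one is at least $9$, and the stated controller destabilizes the system. We then give short proofs of corrected statements, for mean square stabilizable and detectable systems with positive definite control weights and transition matrices that do not react to the trajectory. An optimal control exists and is stabilizing, and its cost is the largest Riccati cost over all probability distributions on sequences of vertices. The finite-horizon optimal costs converge to this cost exponentially fast, by an averaging argument that uses neither Riccati equations nor dynamic programming.
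\end{abstract}

\section{INTRODUCTION}
When the transition probability matrix (TPM) of a discrete-time Markov jump linear system (MJLS) is constant and known, the linear quadratic regulator is obtained from coupled algebraic Riccati equations (CAREs); see the textbook \cite{costa}. In practice the TPM is estimated and may drift. The polytopic time-inhomogeneous (PTI) model therefore lets it vary arbitrarily in the convex hull of finitely many stochastic matrices. Mean square stability under unknown time-varying TPMs has been characterized by matrix inequalities \cite{lutz} and by a joint spectral radius \cite{stab}.

The main theorem of Zacchia Lun, Abate and D'Innocenzo \cite[Theorem~1]{source} asserts that, if the CAREs of the vertices have a stabilizing solution, then the min-max cost of a PTI MJLS is the largest of the vertex costs. It also asserts that a law switching among the vertex gains is optimal and stabilizing. Their Theorem~2 asserts that the finite-horizon costs converge to the same value.

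Our aim was a simpler proof of the main theorem. \textbf{No proof at full strength exists, because the theorem is false.} One small example refutes all three of its conclusions, and also \cite[Theorem~2]{source}. We know of no earlier correction.

We prove instead two corrected theorems. They assume mean square stabilizability and detectability as defined in \cite{source}, positive definite control weights, and TPMs that do not react to the trajectory. Theorem~\ref{th:opt} shows that the Riccati formula becomes true when the maximum over vertices is replaced by a maximum over probability distributions on sequences of vertices. The price is that the Riccati equations are indexed by mode histories, so the finite list of gains of \cite{source} is lost. Theorem~\ref{th:conv} shows that the finite-horizon costs converge exponentially to the true min-max cost. No result of \cite{source} and no existence theory for CAREs is used. Beyond elementary analysis, the only tool is the finite-dimensional minimax theorem, and Theorem~\ref{th:conv} does not need it.

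The least favourable prior in Theorem~\ref{th:opt} is an idea of Wald \cite{wald}. The closest uses of it that we know are in finite-horizon min-max control of finitely many linear models \cite{miranda} and in robust Markov decision processes with bounded rewards \cite{lizhou}. For a fixed prior we follow the classical Riccati argument \cite{costa}. Exponential convergence of finite-horizon costs is familiar from relaxed dynamic programming \cite{lincoln,gr} and from switched linear quadratic regulation \cite{zhang}. Comparison with controls that switch to a stabilizing law at each intermediate time is used in \cite{gruene}. Those arguments rest on the principle of optimality, which is not directly available when the whole TPM sequence is fixed in advance. Our variation is to average the comparison controls themselves, with geometric weights.

Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:mss} turns stabilizability and detectability into two inequalities. Section~\ref{sec:ric} proves the corrected theorems. Section~\ref{sec:ex} gives the counterexamples, which depend only on the definitions. Section~\ref{sec:end} closes with the remaining limitations.

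\subsection{Notation}
Vectors and matrices are real or complex. We write $M^{\top}$, $\bar M$ and $M^*$ for the transpose, the conjugate and the conjugate transpose, and $M\succeq0$ ($M\succ0$) when $M$ is Hermitian positive semidefinite (definite). The symbols $\otimes$, $\oplus$ and $\|\cdot\|$ stand for the Kronecker product, the direct sum and the Euclidean or induced norm. The joint spectral radius $\hat\rho$ of a finite set of matrices is the limit, as $m\to\infty$, of the $m$-th root of the largest norm of a product of $m$ of them.

\section{PROBLEM STATEMENT}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,\quad
z_k=C_{\theta_k}x_k+D_{\theta_k}u_k,
\end{equation}
with state $x_k$, input $u_k$, output $z_k$ and mode $\theta_k\in\{1,\dots,N\}$. In the initial condition $\phi=(x_0,\theta_0)$, the vector $x_0$ is given and $\theta_0$ has a known distribution $(p_i(0))_{i=1}^N$, possibly a point mass. Throughout,
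\begin{equation}\label{eq:weights}
C_i^*D_i=0,\qquad D_i^*D_i\succ0\qquad\text{for all } i.
\end{equation}
In \cite[(9)]{source} the second condition is printed as semidefiniteness, which is automatic. Definiteness is needed there too, for the inverse in \cite[(10)]{source} to exist when the terminal weight is zero. Our counterexamples satisfy \eqref{eq:weights}.

\subsection{Polytopic time-inhomogeneous model}
Fix stochastic matrices $P_v=[p_{ij}^{(v)}]$, $v=1,\dots,V$, called the vertices.

\begin{assumption}\label{as:pti}
The modes form a Markov chain whose TPM $P(k)$ at time $k$ lies in the convex hull of $P_1,\dots,P_V$. The sequence $P=(P(k))_{k\ge0}$ is deterministic, and unknown to the controller.
\end{assumption}

This assumption is in force throughout. We call such a sequence \textbf{admissible} and write $\E_P$ for the corresponding expectation. A \textbf{history} is a value of $h_k=(\theta_0,\dots,\theta_k)$ that has positive probability for some admissible $P$. Under the constant TPM $\frac1V\sum_vP_v$, every history has positive probability.

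\subsection{Finite-horizon optimal control}
The controller observes past and present states and modes. Since $x_0$ is given, a \textbf{control} $u$ amounts to one vector $u(h)$ for each history $h$, with $u_k=u(h_k)$. Along each history, $x_k$ and $z_k$ are affine in $u$. Given terminal weights $Z_i\succeq0$, put
\begin{align*}
S_T(u,P)&=\sum\nolimits_{k<T}\E_P\|z_k\|^2,\\
J_T(u,P)&=S_T(u,P)+\E_P(x_T^*Z_{\theta_T}x_T).
\end{align*}
Both are convex quadratic functions of finitely many of the vectors $u(h)$, and both are affine in each $P(k)$ separately. The optimal cost is
\begin{equation}\label{eq:JT}
\J_T(\phi)=\inf_u\sup_PJ_T(u,P).
\end{equation}

\subsection{Infinite-horizon optimal control problem}
Let $J_\infty=S_\infty=\lim_TS_T\in[0,\infty]$, which is again convex in $u$, and define $\J_\infty(\phi)$ by \eqref{eq:JT}. These are the costs \cite[(5), (18)]{source}. We seek a control that attains $\J_\infty(\phi)$ and is \textbf{stabilizing}, meaning that $\E_P\|x_k\|^2\to0$ for every admissible $P$.

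\section{MEAN SQUARE STABILIZABILITY}\label{sec:mss}
For square matrices $M=(M_i)_{i=1}^N$ acting on the state, let
\begin{equation}\label{eq:Lambda}
\Lambda_v(M)=(P_v^{\top}\otimes I)\bigoplus\nolimits_{i=1}^N(\bar M_i\otimes M_i).
\end{equation}
Call $M$ \textbf{stable} if $\hat\rho(\{\Lambda_v(M)\}_{v=1}^V)<1$. As in \cite{source}, the system is \textbf{mean square stabilizable} if $(A_i+B_iK_i)_i$ is stable for some gains $K_i$. It is \textbf{mean square detectable} if $(A_i+G_iC_i)_i$ is stable for some gains $G_i$. We use these properties only through the following standard estimates.

\begin{lemma}\label{lem:est}
Let the system be mean square stabilizable and detectable, with gains $K_i$ and $G_i$. There are $\alpha\in(0,1)$ and $\gamma,\kappa>0$ such that, for all $\phi$, $u$, admissible $P$ and $s\ge0$,
\begin{equation}\label{eq:D}
\E_P\|x_s\|^2\le\kappa\Big(\alpha^s\|x_0\|^2+\sum_{k<s}\alpha^{s-k}\,\E_P\|z_k\|^2\Big).
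\end{equation}
If moreover $u_k=K_{\theta_k}x_k$ for all $k\ge s$, then for $s\le T\le\infty$,
\begin{equation}\label{eq:S}
J_T(u,P)\le S_s(u,P)+\gamma\,\E_P\|x_s\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be stable and $y_{k+1}=M_{\theta_k}y_k$. Stack the vectorized matrices $\E_P(y_ky_k^*\mathbf 1_{\theta_k=i})$, $i=1,\dots,N$. At each step this vector is multiplied by a convex combination of the $\Lambda_v(M)$. A product of $m$ such factors is a convex combination of products of $m$ matrices $\Lambda_v(M)$, so it decays exponentially, uniformly in $P$. Conditioning on $h_t$, we obtain $\beta>0$ and $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:decay}
\E_P\|M_{\theta_{t+m-1}}\cdots M_{\theta_t}\xi\|^2\le\beta\alpha^{2m}\,\E_P\|\xi\|^2
\end{equation}
for all $t,m\ge0$ and every function $\xi$ of $h_t$. Take the same constants for both stable families.

For $M_i=A_i+B_iK_i$, summing \eqref{eq:decay} over $m$ gives \eqref{eq:S} with
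\[
\gamma=\frac{\beta}{1-\alpha^2}\max_i\big\{1,\|C_i+D_iK_i\|^2,\|Z_i\|\big\}.
\]

For $M_i=A_i+G_iC_i$, every trajectory of \eqref{eq:sys} satisfies $x_{k+1}=M_{\theta_k}x_k+e_k$, where $e_k=B_{\theta_k}u_k-G_{\theta_k}C_{\theta_k}x_k$. By \eqref{eq:weights}, $\|e_k\|$ is at most a constant times $\|z_k\|$. Variation of constants, Minkowski's inequality and \eqref{eq:decay} give a constant $b>0$ with
\[
\sqrt{\E_P\|x_s\|^2}\le b\Big(\alpha^s\|x_0\|+\sum_{k<s}\alpha^{s-k}\sqrt{\E_P\|z_k\|^2}\Big).
\]
The powers of $\alpha$ here sum to at most $1/(1-\alpha)$. The Cauchy--Schwarz inequality now gives \eqref{eq:D} with $\kappa=b^2/(1-\alpha)$.
\end{proof}

Summing \eqref{eq:D} over $s$ shows that finite cost forces stability:
\begin{equation}\label{eq:sum}
\sum_{s\ge0}\E_P\|x_s\|^2\le\frac{\kappa}{1-\alpha}\big(\|x_0\|^2+J_\infty(u,P)\big).
\end{equation}

\section{COUPLED RICCATI EQUATIONS}\label{sec:ric}
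For $Y\succeq0$, define
\begin{align*}
\mathcal R_i(Y)&=D_i^*D_i+B_i^*YB_i\succ0,\\
\mathcal K_i(Y)&=-\mathcal R_i(Y)^{-1}B_i^*YA_i,\\
\mathcal X_i(Y)&=C_i^*C_i+A_i^*Y\big(A_i+B_i\mathcal K_i(Y)\big).
\end{align*}
Completing the square gives, for all vectors $x$ and $w$,
\begin{multline}\label{eq:square}
\|C_ix+D_iw\|^2+(A_ix+B_iw)^*Y(A_ix+B_iw)\\
=x^*\mathcal X_i(Y)x+\big\|\mathcal R_i(Y)^{1/2}(w-\mathcal K_i(Y)x)\big\|^2.
\end{multline}
The CAREs of vertex $l$ and their gains are
\begin{equation}\label{eq:care}
\hat X_i^{(l)}=\mathcal X_i(\hat Y_i^{(l)}),\qquad
\hat K_i^{(l)}=\mathcal K_i(\hat Y_i^{(l)}),
\end{equation}
where $\hat X_i^{(l)}\succeq0$ and $\hat Y_i^{(l)}=\sum_jp_{ij}^{(l)}\hat X_j^{(l)}$. The value of $\J_\infty(\phi)$ asserted in \cite{source} is
\begin{equation}\label{eq:claim}
\hat\J_\infty(\phi)=\max_l\sum\nolimits_ip_i(0)\,x_0^*\hat X_i^{(l)}x_0.
\end{equation}
This is the cost against an opponent who announces one vertex and keeps it forever. The actual opponent may change the vertex and need not announce it. We now allow for both.

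A \textbf{prior} is a Borel probability measure $\mu$ on the compact space of sequences $\sigma=(\sigma_k)_{k\ge0}$ with entries in $\{1,\dots,V\}$. Draw $\sigma$ from $\mu$, independently of $\theta_0$, and run the chain with $P(k)=P_{\sigma_k}$. Write $\Pr_\mu$, $\E_\mu$, $S_T(u,\mu)$ and $J_T(u,\mu)$ for the resulting quantities. By integration, \eqref{eq:D}, \eqref{eq:S} and \eqref{eq:sum} hold with $\mu$ in place of $P$. Given $h_k$, the modes from time $k$ on are again generated by a prior, namely the conditional law of $(\sigma_k,\sigma_{k+1},\dots)$.

\begin{definition}\label{def:ric}
The \textbf{Riccati equations of a prior} $\mu$ have one unknown $X_h\succeq0$ for each history $h$ with $\Pr_\mu(h)>0$. If $i$ is the last mode of $h$, they read
\begin{equation}\label{eq:ric}
X_h=\mathcal X_i(Y_h),\qquad Y_h=\sum\nolimits_j\Pr\nolimits_\mu(j\mid h)\,X_{(h,j)},
\end{equation}
where $j$ runs over the next modes of positive probability. We put $K_h^\mu=\mathcal K_i(Y_h)$, $R_h=\mathcal R_i(Y_h)$ and
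\[
W(\mu)=\E_\mu(x_0^*X_{h_0}x_0).
\]
\end{definition}

\begin{lemma}\label{lem:ric}
Let the system be mean square stabilizable and detectable. For every prior $\mu$, the equations \eqref{eq:ric} have exactly one bounded solution, and
\[
W(\mu)=\min_uJ_\infty(u,\mu).
\]
A control attains this minimum if and only if $u_k=K_{h_k}^\mu x_k$ for all $k$, $\Pr_\mu$-almost surely.
\end{lemma}

\begin{proof}
Iterate the right-hand side of \eqref{eq:ric}, starting from the zero family. By \eqref{eq:square} and induction, the quadratic form of the $n$-th iterate at $h$ is the least expected cost of the next $n$ steps, given $h$ and the current state. So the iterates are nondecreasing. They are at most $\gamma I$, by \eqref{eq:S} with $s=0$ for the conditional prior. Their limit is a bounded solution.

For any bounded solution, taking expectations in \eqref{eq:square} and summing over $k<T$ gives
\begin{multline*}
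S_T(u,\mu)+\E_\mu(x_T^*X_{h_T}x_T)\\
=W(\mu)+\sum_{k<T}\E_\mu\big\|R_{h_k}^{1/2}(u_k-K_{h_k}^\mu x_k)\big\|^2.
\end{multline*}
Hence the feedback $u_k=K_{h_k}^\mu x_k$ has cost at most $W(\mu)$. For any control of finite cost, the second term on the left tends to zero by \eqref{eq:sum}. Letting $T\to\infty$ identifies the minimum and the minimizers. The same argument, conditional on $h$, shows that $x^*X_hx$ is the minimal cost from state $x$ given $h$. This proves uniqueness.
\end{proof}

The following result replaces \cite[Theorem~1]{source}.

\begin{theorem}\label{th:opt}
Let the system \eqref{eq:sys} satisfy \eqref{eq:weights} and Assumption~\ref{as:pti}, and be mean square stabilizable and detectable. For every $\phi$,
\begin{equation}\label{eq:value}
\J_\infty(\phi)=\max_\mu W(\mu),
\end{equation}
and some control attains $\J_\infty(\phi)$. Every such control is stabilizing. For every maximizing prior $\mu^\circ$, it satisfies $u_k=K_{h_k}^{\mu^\circ}x_k$ on all histories of positive $\Pr_{\mu^\circ}$-probability.
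\end{theorem}

\begin{proof}
First,
\[
W(\mu)=\inf_{u,\;T<\infty}\big[S_T(u,\mu)+\gamma\,\E_\mu\|x_T\|^2\big].
\]
Indeed, switching $u$ to the gains $K_i$ at time $T$ and using \eqref{eq:S} shows that each bracket is at least $W(\mu)$. For a minimizer in Lemma~\ref{lem:ric}, the bracket tends to $W(\mu)$ by \eqref{eq:sum}. Each bracket is a linear function of the law of $(\sigma_0,\dots,\sigma_{T-1})$, hence weakly continuous in $\mu$. So $W$ is upper semicontinuous on the weakly compact set of priors, and has a maximizer $\mu^\circ$. For every control $u$,
\begin{equation}\label{eq:lower}
\sup_PJ_\infty(u,P)\ge J_\infty(u,\mu^\circ)\ge W(\mu^\circ).
\end{equation}

For the converse we use the minimax theorem \cite{sion}: if $f(u,\mu)$ is continuous, convex in $u$ on a finite-dimensional space, and affine in $\mu$ on a simplex, then $\inf_u\sup_\mu f=\sup_\mu\inf_uf$. For finite $T$ it applies to $S_T$, on the simplex of laws of $(\sigma_0,\dots,\sigma_{T-1})$. Since $S_T(u,P)$ is affine in each $P(k)$, its maximum is attained at a sequence of vertices. Therefore
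\begin{align*}
\inf_u\sup_PS_T(u,P)&=\inf_u\sup_\mu S_T(u,\mu)\\
&=\sup_\mu\inf_uS_T(u,\mu)\le W(\mu^\circ).
\end{align*}
Choose $u^{(T)}$ with $\sup_PS_T(u^{(T)},P)\le W(\mu^\circ)+1/T$. Each history $h$ has positive probability under the constant TPM $\frac1V\sum_vP_v$, so by \eqref{eq:weights} the sequence $(u^{(T)}(h))_T$ is bounded. A diagonal subsequence converges at every history to a control $u^\circ$. For fixed $t$ and $P$, along this subsequence,
\[
S_t(u^\circ,P)=\lim_TS_t(u^{(T)},P)\le W(\mu^\circ).
\]
Letting $t\to\infty$ and comparing with \eqref{eq:lower} proves \eqref{eq:value} and the optimality of $u^\circ$.

An optimal control is stabilizing by \eqref{eq:sum}. It gives equality throughout \eqref{eq:lower}, so Lemma~\ref{lem:ric} yields its feedback form.
\end{proof}

If $\mu$ is the point mass at $(l,l,\dots)$, then $X_{h_k}=\hat X_{\theta_k}^{(l)}$ solves \eqref{eq:ric}. Thus \eqref{eq:claim} is the maximum in \eqref{eq:value} restricted to these point masses. Under the hypotheses of Theorem~\ref{th:opt}, it is a lower bound on $\J_\infty(\phi)$, and it is exact if and only if one of these point masses is a maximizing prior.

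We turn to convergence, using nothing but Lemma~\ref{lem:est}. Switching a control to the gains $K_i$ at time $s$ costs at most $\gamma\,\E_P\|x_s\|^2$, but the times at which this is small depend on the unknown $P$. We therefore average over $s$. With geometric weights, the cost saved by leaving the original control pays for the switch, up to an exponentially small remainder.

\begin{lemma}\label{lem:avg}
Let the system be mean square stabilizable and detectable. With the constants of Lemma~\ref{lem:est}, put
\begin{equation}\label{eq:zeta}
\zeta=\frac{\alpha+\alpha\gamma\kappa}{1+\alpha\gamma\kappa}\in(\alpha,1).
\end{equation}
For every control $u$ and finite $T\ge1$, there is a control $\tilde u$ such that, for all admissible $P$ and for $H\in\{T,\infty\}$,
\[
J_H(\tilde u,P)\le S_T(u,P)+(\gamma+1)\zeta^T\|x_0\|^2.
\]
\end{lemma}

\begin{proof}
Let $u^{[s]}$ agree with $u$ before time $s$ and apply the gains $K_i$ to its own state from time $s$ on. Put
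\[
w_0=\zeta^T,\qquad w_s=(1-\zeta)\zeta^{T-s}\quad(1\le s\le T),
\]
so that $w_0+\dots+w_k=\zeta^{T-k}$. Let $\tilde u=\sum_{s=0}^Tw_su^{[s]}$, a convex combination that does not depend on $P$.

Fix $P$, and write $a_s=\E_P\|x_s\|^2$ and $c_k=\E_P\|z_k\|^2$ for the trajectory of $u$. Convexity and \eqref{eq:S} give
\begin{align*}
J_H(\tilde u,P)&\le\sum_{s=0}^Tw_s\Big(\sum_{k<s}c_k+\gamma a_s\Big)\\
&=S_T(u,P)-\sum_{k<T}\zeta^{T-k}c_k+\gamma\sum_{s=0}^Tw_sa_s.
\end{align*}
The term $s=0$ of the last sum contributes $\gamma\zeta^Ta_0$. For the others, use \eqref{eq:D} and $\sum_{m\ge1}(\alpha/\zeta)^m=\alpha/(\zeta-\alpha)$:
\[
\gamma\sum_{s=1}^Tw_sa_s\le\frac{\alpha\gamma\kappa(1-\zeta)}{\zeta-\alpha}\Big(\zeta^Ta_0+\sum_{k<T}\zeta^{T-k}c_k\Big).
\]
The fraction equals $1$ by \eqref{eq:zeta}, so the two weighted sums of the $c_k$ cancel.
\end{proof}

The next result replaces \cite[Theorem~2]{source}.

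\begin{theorem}\label{th:conv}
Let the system \eqref{eq:sys} satisfy \eqref{eq:weights} and Assumption~\ref{as:pti}, and be mean square stabilizable and detectable. Take $\gamma$ from Lemma~\ref{lem:est} and $\zeta<1$ from \eqref{eq:zeta}. For every $\phi$ and $T\ge1$,
\[
|\J_T(\phi)-\J_\infty(\phi)|\le(\gamma+1)\zeta^T\|x_0\|^2.
\]
\end{theorem}

\begin{proof}
Let $m_T=\inf_u\sup_PS_T(u,P)$. Both $\J_T(\phi)$ and $\J_\infty(\phi)$ are at least $m_T$, because $J_T,J_\infty\ge S_T$. By Lemma~\ref{lem:avg}, both are at most $m_T+(\gamma+1)\zeta^T\|x_0\|^2$.
\end{proof}

\section{COUNTEREXAMPLES}\label{sec:ex}
We first complete the statement of the claims of \cite{source}. There, solutions of \eqref{eq:care} form a \emph{stabilizing solution} if $(A_i+B_i\hat K_i^{(l)})_i$ is stable for each $l$. A vertex whose solution is dominated by another in every mode may be discarded, which does not change \eqref{eq:claim}. The proposed law is $\hat u_k=\hat K_{\theta_k}^{(\hat v_k)}x_k$, where $\hat v_k$ maximizes over $l$ the score
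\begin{equation}\label{eq:score}
\sum\nolimits_ip_i^{(l)}(k)\,x_k^*\hat X_i^{(l)}x_k.
\end{equation}
Here $p_i^{(l)}(0)=p_i(0)$, and $p_i^{(l)}(k)=\sum_j\Pr(\theta_{k-1}=j)\,p_{ji}^{(l)}$ for $k\ge1$; see \cite[(14), (28), (29)]{source}.

Theorem~1 of \cite{source} asserts that, if a stabilizing solution exists, then $\hat u$ is stabilizing and optimal, and $\J_\infty=\hat\J_\infty$. Theorem~2 of \cite{source} asserts that $\J_T\to\hat\J_\infty$ for mean square stabilizable and detectable systems.

Take three modes, two vertices and a scalar input, with
\begin{gather*}
A_1=A_2=A=\begin{bmatrix}0&4\\0&0\end{bmatrix},\quad A_3=0,\quad
B_i=\begin{bmatrix}1\\1\end{bmatrix},\\
C_1=C_2=0,\quad C_3=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
D_i=\begin{bmatrix}0\\1\end{bmatrix},\\
P_1=\begin{bmatrix}0&0&1\\1&0&0\\0&0&1\end{bmatrix},\quad
P_2=\begin{bmatrix}0&1&0\\0&0&1\\0&0&1\end{bmatrix}.
\end{gather*}
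Thus $P_l$ sends mode $3-l$ to $l$ and mode $l$ to $3$, and mode $3$ is absorbing. All quantities are real. Let $x_0=[0,1]^{\top}$ and $\theta_0=1$.

\begin{proposition}\label{prop:counter}
This system is mean square stabilizable and detectable, and its CAREs have a stabilizing solution, with $\hat\J_\infty(\phi)=8$. Nevertheless:
\begin{enumerate}
\item $\J_T(\phi)\ge9$ for $3\le T\le\infty$ and all $Z_i\succeq0$;
\item for some admissible $P$, the law $\hat u$ gives $\|x_k\|\to\infty$ and infinite cost, whereas $u=0$ is stabilizing and costs at most $16$ for every admissible $P$.
\end{enumerate}
\end{proposition}

\begin{proof}
We solve \eqref{eq:care} for $l\in\{1,2\}$ in the order of the modes $3$, $l$, $3-l$. Using $\mathrm{diag}(0,8)A=0$ in the last step, we find the unique solution
\begin{align*}
\hat X_3^{(l)}&=\mathrm{diag}(1,0),&\hat K_3^{(l)}&=0,\\
\hat X_l^{(l)}&=\mathrm{diag}(0,8),&\hat K_l^{(l)}&=[0,-2],\\
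\hat X_{3-l}^{(l)}&=0,&\hat K_{3-l}^{(l)}&=0.
\end{align*}
Neither vertex dominates the other, and $\hat\J_\infty(\phi)=8$. With the gains of vertex $l$, the closed-loop matrix is $0$ in mode $3$, is $A$ in mode $3-l$, and in mode $l$ is
\[
\Gamma=\begin{bmatrix}0&2\\0&-2\end{bmatrix}.
\]
Any three consecutive modes either include $3$ or alternate between $1$ and $2$. Since $\Gamma A=0$, the product of the three closed-loop matrices vanishes. Hence so does every product of three of the matrices \eqref{eq:Lambda}. Their joint spectral radius is $0$, and the solution is stabilizing. Since $A^2=0$, the same argument gives stabilizability and detectability with $K_i=0$ and $G_i=0$.

For 1), note that $u_0$ is chosen before any transition is seen, and $x_1=[4+u_0,u_0]^{\top}$. Under the constant TPM $P_1$ we have $\theta_1=3$, so the cost is at least
\[
u_0^2+(4+u_0)^2,
\]
which is at least $10$ if $u_0\ge-1$. Under the constant TPM $P_2$ we have $\theta_1=2$ and $\theta_2=3$, so the cost is at least
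\[
u_0^2+u_1^2+(4u_0+u_1)^2\ge9u_0^2,
\]
which is at least $9$ if $u_0\le-1$.

For 2), let $P$ be $P_2,P_1,P_2,P_1,\dots$, so that the modes are $1,2,1,2,\dots$. At time $0$ the scores \eqref{eq:score} are $8$ and $0$. Hence $\hat v_0=1$ and $x_1=\Gamma x_0=[2,-2]^{\top}$. Suppose that $x_k=(-2)^k[-1,1]^{\top}$ for some $k\ge1$, and let $i=\theta_k$. The previous mode $3-i$ is sent to $i$ by $P_i$, and to $3$ by $P_{3-i}$. So vertex $i$ scores $8\cdot4^k$ and the other vertex scores $4^k$. Therefore $\hat v_k=i$ and $x_{k+1}=\Gamma x_k=-2x_k$. By induction the state diverges, and $\|z_k\|^2=4^{k+1}$.

Finally, $u=0$ gives $x_1=[4,0]^{\top}$ and $x_k=0$ for $k\ge2$, along every history. Its cost is at most $16$.
\end{proof}

The refutation does not depend on how \cite{source} is read. If the score \eqref{eq:score} is conditioned on the observed mode $\theta_k$, the two scores become $8\cdot4^k$ and $0$, and the same gain is chosen. If the TPM may react to the trajectory, or if only stabilizing controls are allowed, the lower bound $9$ still holds.

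Two steps fail in the proof of \cite[Theorem~1]{source}. Stability of the switched law is inferred from stability under each family of gains separately. Also, the square is completed for $\hat X^{(l)}$ under the maximizing TPM, although \eqref{eq:care} provides that identity only under $P_l$.

One might try to save \cite[Theorem~2]{source} by redefining $\J_T$ as the largest cost produced by the difference Riccati equations \cite[(10)--(15)]{source}. This is the cost when the controller knows the sequence of vertices in advance. A scalar example excludes this reading too. Take
\begin{gather*}
A_1=A_2=\tfrac12,\quad A_3=0,\quad B_i=1,\\
C_1=C_2=0,\quad C_3=[1,0]^{\top},\quad D_i=[0,1]^{\top}.
\end{gather*}
Let $P_1$ send the modes $1,2,3$ to $2,2,3$, and let $P_2$ send them to $1,3,3$. The CAREs are solved by $\hat X^{(1)}=(0,0,1)$ and $\hat X^{(2)}=(0,\frac18,1)$, and the only nonzero gain is $\hat K_2^{(2)}=-\frac14$. All open-loop and closed-loop coefficients have modulus at most $\frac12$, so all the joint spectral radii are at most $\frac14$ and the hypotheses of \cite{source} hold.

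For $x_0=18$ and $\theta_0=1$ we get $\hat\J_\infty(\phi)=0$. But if $P(0)=P_1$ and $P(1)=P_2$, then $\theta_2=3$ and $2x_2-u_0-2u_1=9$. By the Cauchy--Schwarz inequality, $x_2^2+u_0^2+u_1^2\ge9$. So even a controller that knows this sequence pays at least $9$ for every $T\ge3$.

\section{CONCLUSIONS}\label{sec:end}
The vertex formula of \cite{source} can underestimate the min-max cost of a PTI MJLS, and the associated switching law can destabilize the system. Under stabilizability, detectability, \eqref{eq:weights} and Assumption~\ref{as:pti}, the correct cost is the Riccati cost of a least favourable prior. It is attained by a stabilizing control and approached exponentially fast by the finite-horizon costs.

These results do not restore the computational efficiency claimed in \cite{source}. The prior is an infinite-dimensional object that may depend on $\phi$, and its gains specify the optimal control only on the histories to which it gives positive probability. We have not addressed when finitely many gains suffice, or the case of TPMs that react to the trajectory.

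\end{document}
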